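# Convergence of Harmonic Matching Pursuit With One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract—**Gribonval and Bacry proved that their modified harmonic matching pursuit converges strongly when the partials are quasi-orthogonal and the weakness parameters satisfy $\sum_m\sqrt{\rho_m}/m=\infty$. This note gives a short, self-contained proof. It exhibits a nonnegative quantity that decreases along the pursuit and adds up the decrements. No convergence theorem for greedy algorithms is invoked, and there is no subsequence, Cauchy criterion, or weak limit. The proof works in any Hilbert space in which the partials span a dense subspace, needs only the upper half of the quasi-orthogonality condition, and gives an explicit error bound.

**Index Terms—**Convergence, Gabor atom, harmonic atom, matching pursuit, telescoping sum, weak greedy algorithm.

## I. INTRODUCTION

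A sustained musical note concentrates its energy near a few frequencies. Each such component can be modeled by a Gabor atom

$$g_{s,u,\xi}(t)=\frac1{\sqrt s}\,w\!\left(\frac{t-u}{s}\right)e^{i\xi(t-u)}\tag{1}$$

and the whole note by a harmonic atom

$$h=\sum_{k=1}^K c_k\,g_{s,u,\xi_k},\qquad \xi_k\approx k\xi_1 .\tag{2}$$

Gribonval and Bacry [5] adapted the matching pursuit of Mallat and Zhang [9] to these waveforms. Their algorithm saves computation by treating the partials $g_{s,u,\xi_k}$ as orthonormal, and by accepting poor choices of atoms at many steps. Their main theorem [5, Th. 1] states that the residual still tends to zero, provided the partials are quasi-orthogonal and good choices occur often enough. The present note derives that theorem from three elementary inequalities.

Section II fixes the assumptions on the dictionary. Section III reviews the earlier convergence proofs. Section IV describes the algorithm and states the theorem, which is proved in Appendix A. Section V applies it to the fast pursuit and gives a variant under a weaker condition, proved in Appendix B.

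## II. DICTIONARIES OF GROUPED PARTIALS

### A. Partials and Harmonic Dictionaries

Let $H$ be a real or complex Hilbert space, with inner product linear in the first argument. For each $\gamma$ in an arbitrary index set $\Gamma$, let $(g_{\gamma,k})_k$ be a finite group of unit vectors, called *partials*.

In the harmonic dictionaries of [5], $H=L^2(\mathbb R)$ and $\|w\|=1$. Every Gabor atom (1) forms a group by itself. Each remaining group consists of the partials of a harmonic subspace, as in (2).

### B. Quasi-Orthogonality—The Upper Bound

The first assumption is that, for some $0\le\delta<1$,

$$\Big\|\sum_k c_k\,g_{\gamma,k}\Big\|^2\le(1+\delta)\sum_k|c_k|^2\quad\text{for all }\gamma\text{ and all scalars }c_k.\tag{3}$$

Quasi-orthogonality confines the eigenvalues of the Gram matrix of each group to $[1-\delta,1+\delta]$, and (3) retains only the upper bound. In particular, (3) holds if

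$$\sum_{l\ne k}|\langle g_{\gamma,k},g_{\gamma,l}\rangle|\le\delta\quad\text{for all }\gamma,k.$$

To see this, expand the square and use $2|c_kc_l|\le|c_k|^2+|c_l|^2$. A pairwise bound $\delta/(K-1)$ in a group of $K\ge2$ partials is a special case.

### C. Completeness

The second assumption is that the partials span a dense subspace of $H$. A dictionary with this property is called *complete*.

Harmonic dictionaries are always complete. Indeed, suppose that $f\in L^2(\mathbb R)$ is orthogonal to every $g_{1,u,\xi}$. For each $u$, the integrable function $f(t)\overline{w(t-u)}$ has zero Fourier transform, so it vanishes almost everywhere. Integrating its squared modulus over $t$ and $u$ gives $\|f\|^2=0$.

## III. STANDARD MATCHING PURSUIT—EARLIER PROOFS

### A. Single Atoms

Jones [7] proved strong convergence of the standard pursuit. Temlyakov [11] allowed the modulus $a_m$ of the $m$th coefficient to be only a fraction $\tau_m$ of the best possible one, with $\sum\tau_m/m=\infty$. His proof has four stages.

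1) The decrease of energy gives $\sum a_m^2<\infty$.
2) Hardy's inequality yields a subsequence along which $\tau_m^{-1}a_m\sum_{j\le m}a_j\to0$.
3) An estimate of the inner products between residuals, used along this subsequence, shows that the residuals form a Cauchy sequence.
4) A separate argument shows that their limit is zero.

The same scheme underlies the treatment of inexact coefficients by Gribonval and Nielsen [6]. With the conclusion of stage 2) turned into a hypothesis, it also underlies [12] and the recent proof of Borodin and Kopecká [1, Th. 1]. Arguments designed for Banach spaces [4], [13] avoid the Cauchy criterion. To reach the condition $\sum\tau_m/m=\infty$ along those lines, one must still supply the numerical lemma of stage 2).

### B. Groups of Partials

The proof in [5] adds a reduction to this scheme. Using two-sided eigenvalue bounds and biorthogonal bases, it recasts each step as a weak choice of a single atom with an inexact coefficient. It then quotes [6, Th. 2.1] for the convergence itself.

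## IV. MODIFIED HARMONIC MATCHING PURSUIT

### A. The Algorithm

Let $f\in H$ be the signal, let $R_0=f$, and let $0\le\rho_m\le1$. Step $m\ge1$ runs as follows.

1) Evaluate the correlations
$$Q_\gamma(R_{m-1})=\sum_k|\langle R_{m-1},g_{\gamma,k}\rangle|^2 .\tag{4}$$

2) Choose any $\gamma_m$ such that
$$Q_{\gamma_m}(R_{m-1})\ge\rho_m\,Q_\gamma(R_{m-1})\quad\text{for all }\gamma\in\Gamma.\tag{5}$$

3) Set
$$R_m=R_{m-1}-h_m,\qquad h_m=\sum_k\langle R_{m-1},g_{\gamma_m,k}\rangle\,g_{\gamma_m,k}.\tag{6}$$

### B. Convergence—Error Bound

The error bound refers to an arbitrary splitting of the signal into a remainder $e$ and a finite combination of partials $\varphi_i$, taken from any groups. A constant $E_0$ is attached to each splitting:

$$f=e+\sum_i c_i\varphi_i,\qquad E_0=\Big(\sum_i|c_i|\Big)^2+\frac{4\|f\|^2}{1-\delta}.\tag{7}$$

**Theorem 1:** *Let the dictionary be complete and satisfy (3) with $\delta<1$. If*

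$$\sum_{m\ge1}\frac{\sqrt{\rho_m}}{m}=\infty,\tag{8}$$

*then $\|R_m\|\to0$ for every $f\in H$ and every run of (4)–(6). More precisely, for every splitting (7),*

$$\|R_M\|\le\|e\|+\sqrt{E_0}\,\Big(\sum_{m=1}^M\frac{\sqrt{\rho_m}}{m}\Big)^{-1/2}\tag{9}$$

*whenever the sum in (9) is positive.*

By Section II, this contains [5, Th. 1].¹ The sequence $(\rho_m)$ may have zeros and need not be monotone.

*Remark 1:* The value $\delta=1$ cannot be allowed. If $H$ is one-dimensional and the only group consists of two equal unit vectors, then $R_m=-R_{m-1}$.

¹ The formulas were missing from the copy of [5] used for this note, so the notation and normalizations are reconstructed from its text and its Appendix A. The usual conventions for the weakness parameter are all covered. If it multiplies $\sqrt{Q_\gamma}$, it is $\tau_m=\sqrt{\rho_m}$, and (8) reads $\sum\tau_m/m=\infty$. The hypothesis $\sum\rho_m/m=\infty$ also implies (8).

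### C. Comparison With Earlier Proofs

Let $a_m^2=Q_{\gamma_m}(R_{m-1})$ and $A_m=\sum_i|c_i|+a_1+\dots+a_m$. The proof consists in bounding from below the decrements of

$$E_m=\frac{A_m^2}{m+1}+\frac{4\|R_m\|^2}{1-\delta}.\tag{10}$$

Two of its three inequalities are versions for groups of known facts. Inequality (13) is the usual decrease of energy. Inequality (14) tests the residual against its own expansion, an idea that goes back to [7]. The running sum $A_m$ comes from DeVore and Temlyakov [2], and its use with a remainder $e$ comes from Temlyakov [13]; see also [14].

The simplification has two sources.

1) Both inequalities hold directly for the correlation (4). The reduction of Section III-B is therefore unnecessary.
2) Once (14) is known, the one-line inequality (15) finishes the proof. It takes the place of Hardy's inequality, the subsequence, the Cauchy argument, and the identification of the limit.

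When summed, (15) gives a bilinear inequality of Hardy type with a nonoptimal constant. It is in the spirit of Elliott's telescoping proof of Hardy's inequality [3]. I have not seen the quantity (10) or the bound (9) in earlier work.

## V. FAST HARMONIC MATCHING PURSUIT

### A. Convergence

The fast algorithm of [5] maximizes the correlation over the whole dictionary only at certain steps $m_1<m_2<\cdots$. It thus satisfies (5) with $\rho_m=1$ at these steps and $\rho_m=0$ at all others. Under the assumptions of Section II, Theorem 1 gives convergence when $\sum_p1/m_p=\infty$, and in particular when the gaps $m_{p+1}-m_p$ are bounded.

### B. Less Frequent Initializations

Telescoping over dyadic blocks of steps gives more. This refinement is not used in the proof of Theorem 1. Put

$$\theta_j=\Big(2^{-j}\sum_{2^j\le m<2^{j+1}}\rho_m\Big)^{1/2},\qquad j\ge0.\tag{11}$$

**Theorem 2:** *Let the dictionary be complete and satisfy (3) with $\delta<1$. If*

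$$\sum_{j\ge0}\theta_j=\infty,\tag{12}$$

*then $\|R_m\|\to0$ for every $f\in H$ and every run of (4)–(6).*

By the Cauchy–Schwarz inequality, (8) implies (12). The converse fails. For the fast pursuit with $m_p\sim p\ln^2p$, the series $\sum1/m_p$ converges, whereas $\theta_j\sim1/(j\ln2)$; compare [10, Sec. 2].

For groups of one vector, Theorem 2 is due to Livshits and Temlyakov [8, Th. 3]. Novikov [10, Th. 1.3] proved that whenever (12) fails, there are a Hilbert space, a complete dictionary of single vectors, a signal, and a run whose residuals do not tend to zero. So (12) cannot be weakened in the generality of Section II. This says nothing about its necessity for a particular harmonic dictionary.

## VI. CONCLUSION

For a complete dictionary satisfying (3), the quantity (10) drops by at least a fixed multiple of $\sqrt{\rho_m}/m$ at step $m$, as long as the residual norm exceeds $\|e\|$ by a fixed margin. Under (8), this cannot go on forever, and that is the whole reason for convergence. The time–frequency structure of the atoms serves only to ensure the two assumptions of Section II, so the proof applies unchanged to other pursuits over groups of vectors that satisfy them.

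## APPENDIX A
## PROOF OF THEOREM 1

Fix a splitting (7), and put

$$a_m=Q_{\gamma_m}(R_{m-1})^{1/2},\qquad A_0=\sum_i|c_i|,\qquad A_m=A_{m-1}+a_m .$$

Thus $a_m$ is the Euclidean norm of the coefficient vector of $h_m$ in (6).

*1) Energy:* By (6), $\langle R_{m-1},h_m\rangle=a_m^2$. By (3), $\|h_m\|^2\le(1+\delta)a_m^2$. Expanding $\|R_{m-1}-h_m\|^2$ gives

$$(1-\delta)\,a_m^2\le\|R_{m-1}\|^2-\|R_m\|^2.\tag{13}$$

In particular, $\|R_m\|$ is nonincreasing.

*2) Correlation:* Fix $M$ and let $d=\|R_M\|-\|e\|$. Assume $d>0$, since (9) is trivial otherwise. Let $1\le m\le M$ and write $R=R_{m-1}$. By (5) and the Cauchy–Schwarz inequality,

$$\sqrt{\rho_m}\,|\langle R,\varphi_i\rangle|\le a_m,\qquad \sqrt{\rho_m}\,|\langle R,h_j\rangle|\le\sqrt{\rho_m\,Q_{\gamma_j}(R)}\;a_j\le a_ma_j .$$

Moreover, $R-e=\sum_ic_i\varphi_i-\sum_{j<m}h_j$ and $|\langle R,R-e\rangle|\ge\|R\|(\|R\|-\|e\|)\ge d^2$. Hence

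$$\sqrt{\rho_m}\,d^2\le\sqrt{\rho_m}\,|\langle R,R-e\rangle|\le a_mA_{m-1}\le a_mA_m.\tag{14}$$

*3) Telescoping:* Since $A_m+a_m=A_{m-1}+2a_m$,

$$\frac{A_m^2+2a_mA_m}{m+1}\le\frac{(A_{m-1}+2a_m)^2}{m+1}\le\frac{A_{m-1}^2}{m}+4a_m^2.\tag{15}$$

The last step is the Cauchy–Schwarz inequality $(x+y)^2\le(m+1)(x^2/m+y^2)$.

Now use (14), and then (15) and (13). With $E_m\ge0$ defined by (10),

$$d^2\,\frac{\sqrt{\rho_m}}{m}\le\frac{2a_mA_m}{m+1}\le E_{m-1}-E_m .$$

Summing over $1\le m\le M$ gives $d^2\sum_{m\le M}\sqrt{\rho_m}/m\le E_0$, which is (9).

By (8) and (9), $\lim\|R_M\|\le\|e\|$. By completeness, $\|e\|$ can be taken arbitrarily small. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Keep the notation of Appendix A. Inequalities (13) and (14) were derived without using (8). Take $M=2^J-1$ and suppose that $d=\|R_M\|-\|e\|>0$. Put

$$b_j=\Big(\sum_{2^j\le m<2^{j+1}}a_m^2\Big)^{1/2},\qquad x_j=2^{-j/2}A_{2^j-1}.$$

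For $2^j\le m<2^{j+1}$, the Cauchy–Schwarz inequality gives $A_m\le2^{j/2}(x_j+b_j)$. Taking $m=2^{j+1}-1$ shows that $x_{j+1}^2\le(x_j+b_j)^2/2$.

For $j<J$, squaring (14) and summing over the same block shows that $d^2\theta_j\le b_j(x_j+b_j)$. Therefore

$$x_{j+1}^2+d^2\theta_j\le\frac{(x_j+b_j)^2+2b_j(x_j+b_j)}2\le\frac{(x_j+2b_j)^2}{2}\le x_j^2+4b_j^2 .$$

Summing over $j<J$ and using (13) yields

$$d^2\sum_{j<J}\theta_j\le A_0^2+4\sum_{m\le M}a_m^2\le E_0 .$$

Letting $J\to\infty$, it follows from (12) and the monotonicity of $\|R_m\|$ that $\lim\|R_m\|\le\|e\|$. Completeness again finishes the proof. ∎

## REFERENCES

[1] P. A. Borodin and E. Kopecká, "Convergence of remote projections onto convex sets," arXiv:2312.17574.

[2] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[3] E. B. Elliott, "A simple exposition of some recently proved facts as to convergency," *J. London Math. Soc.*, vol. 1, pp. 93–96, 1926.

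[4] M. Ganichev and N. J. Kalton, "Convergence of the weak dual greedy algorithm in $L_p$-spaces," *J. Approx. Theory*, vol. 124, pp. 89–95, 2003.

[5] R. Gribonval and E. Bacry, "Harmonic decomposition of audio signals with matching pursuit," *IEEE Trans. Signal Processing*, vol. 51, pp. 101–111, 2003.

[6] R. Gribonval and M. Nielsen, "Approximate weak greedy algorithms," *Adv. Comput. Math.*, vol. 14, pp. 361–378, 2001.

[7] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, pp. 880–882, 1987.

[8] E. D. Livshits and V. N. Temlyakov, "On convergence of weak greedy algorithms," *Tr. Mat. Inst. Steklova*, vol. 232, pp. 236–247, 2001.

[9] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Processing*, vol. 41, pp. 3397–3415, 1993.

[10] M. Novikov, "A closed-form convergence criterion for the weak greedy algorithm," arXiv:2606.14467, 2026.

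[11] V. N. Temlyakov, "Weak greedy algorithms," *Adv. Comput. Math.*, vol. 12, pp. 213–227, 2000.

[12] V. N. Temlyakov, "A criterion for convergence of weak greedy algorithms," *Adv. Comput. Math.*, vol. 17, pp. 269–280, 2002.

[13] V. N. Temlyakov, "Greedy expansions in Banach spaces," *Adv. Comput. Math.*, vol. 26, pp. 431–449, 2007.

[14] V. N. Temlyakov, "On stability of weak greedy algorithm in the presence of noise," arXiv:2512.20750, 2025.
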